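# THE ASYMPTOTIC BOUND FOR ERROR–CORRECTING CODES AS A LEVEL CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manin's theorem says that the limit points of the parameters of $q$–ary codes fill the region under a continuous decreasing curve, the asymptotic bound. We give a short proof for all codes and for linear codes. It is based on the length of the shortest code with prescribed size and minimum distance. After rescaling, this length becomes a homogeneous increasing function of two variables. Such a function is automatically continuous, and away from the axes the asymptotic bound is one of its level curves. The same argument gives the Manin–Marcolli description of isolated codes by multiplicity. The existence theorem is also proved for every class of codes stable under spoiling that satisfies two necessary endpoint conditions.

**Contents.**

0. Introduction: asymptotic bounds and shortest codes
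1. The length function
2. Asymptotic bound: existence theorem and multiplicities
3. The asymptotic bound as a critical inverse temperature

## 0. Introduction: asymptotic bounds and shortest codes

**0.1. Notation.** Fix an alphabet $A$ with $q\ge 2$ letters, and put $\theta:=(q-1)/q$. A *code* is a subset $C\subset A^n$ with at least two words. Its *length* is $n(C):=n$. We put $k(C):=\log_q\#C$, and write $d(C)$ for the least Hamming distance between two different words of $C$. A code with these parameters is an $[n,k,d]_q$*–code*. It is *linear* if $A=\mathbf F_q$ and $C$ is a linear subspace.

The open quadrant $(0,\infty)^2$ is denoted by $\Omega$. Inequalities between its points are understood coordinatewise.

**0.2. Code points and lower cones.** The *code point* of $C$ is
$$P_C=(R(C),\delta(C)):=(k/n,\ d/n)\in(0,1]^2 .$$
For a class of codes $\mathcal C$, let $V$ be the set of its code points and $U$ the set of limit (accumulation) points of $V$. The set $U$ is closed. Put
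$$\alpha(\delta):=\sup\,\{R\mid (R,\delta)\in U\},$$
and let $\Gamma$ be the graph $R=\alpha(\delta)$.

A point $Q\in[0,1]^2$ belongs to the *lower cone* of $P$ if
$$P=\lambda Q+(a,b)\quad\text{for some }\ \lambda>0,\ \ a,b\ge0,\ \ \lambda+a+b=1. \tag{0.1}$$
When $P$ lies in the triangle $R+\delta<1$, this cone is the part of the triangle under the two lines joining $P$ to $(1,0)$ and $(0,1)$, as in [ManMar1], 2.1.

**0.3. Asymptotic bound.** Let $\mathcal C$ consist of all codes, or of all linear codes. The result that we reprove is this: *$\alpha$ is continuous, it decreases strictly as long as it is positive, and*
$$U=\{(R,\delta)\in[0,1]^2\mid R\le\alpha(\delta)\}.$$
The complete statement is Theorem 2.2 of [ManMar1], and it has the same number below. We also reprove its companion, Theorem 2.10 of that paper, according to which $\Gamma$ separates code points of finite and of infinite multiplicity.

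The existence theorem is due to Manin [Man1] for linear codes; for general codes see [ManVla] and [ManMar1]. Continuity is also credited to Aaltonen [Aa], whose note we have not been able to consult. The multiplicity theorem was sharpened in [Man2].

The proof in [ManMar1], which [ManMar2], 1.7, regards as essentially the only one known, has three stages. First, one follows the exact parameters of a code through three spoiling operations. Next, one passes to the limit along the boundaries of lower cones and sweeps out their interiors. Finally, one confines the curve to quadrangles cut out by left and right cones. Multiplicities then need another round of spoiling.

**0.4. Shortest codes.** We keep the three elementary operations, but solve for the length instead of the rate. For $(x,y)\in\Omega$ and $P\in\Omega$, put
$$N(x,y):=\min\,\{n(C)\mid C\in\mathcal C,\ k(C)\ge x,\ d(C)\ge y\},\qquad
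\ell(P):=\liminf_{t\to\infty}\frac{N(tP)}{t}. \tag{0.2}$$
Here $t$ is real and $\min\emptyset=\infty$. The whole proof turns on the formula
$$U\cap\Omega=\{P\in\Omega\mid \ell(P)\le1\}. \tag{0.3}$$

This removes the three stages. Exact parameters need not be followed, because a shortest code has the required ones automatically. Limits of cones and quadrangles are not needed, because a monotone homogeneous function on $\Omega$ is continuous. Moreover, the proposition that gives (0.3) also gives the multiplicity theorem.

The function $N$ is classical in the theory of optimal linear codes ([Gri], [BauMcE]). Its strict monotonicity in integer arguments is standard, and so is the continuity of monotone homogeneous functions. Our contribution is to derive the two theorems from these facts; we do not know of an earlier derivation of this kind. No external result is used: the two classical estimates needed at the ends of the curve are proved in 2.1.

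**0.5. Structured codes.** Call a class $\mathcal C$ *stable* if, along with any $[n,k,d]_q$–code, it contains:

(S1) an $[n+1,k,d]_q$–code;

(S2) an $[n-1,\ \ge k,\ \ge d-1]_q$–code, provided $d\ge2$;

(S3) an $[n-1,\ \ge k-1,\ \ge d]_q$–code, provided $k\ge2$.

Every class with the numerical spoiling property of [ManMar1], Corollary 1.2.1, is stable. The existence theorem is stated there for all such classes. However, its conclusion implies two *endpoint conditions*:

(E1) the point $(R,\delta)=(0,1)$ belongs to $U$;

(E2) for each $0<R<1$ there is $\delta>0$ such that $\mathcal C$ contains arbitrarily long codes with $P_C\ge(R,\delta)$.

Spoiling alone does not guarantee these conditions, so they have to be added to the hypotheses. With them we prove the entire statement. In 2.3 we give a counterexample to the unrestricted version and record what holds for every stable class.

## 1. The length function

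**1.1. Lemma.** *The class of all codes and the class of linear codes are stable.*

**Proof.** For (S1), append one fixed letter to all words. For (S2), delete the last letter of each word; this is injective when $d\ge2$. For (S3), keep only the words with the most frequent last letter, and delete that letter. At least $q^{k-1}\ge2$ words remain, and their mutual distances are unchanged. In the linear case, the letter in (S1) and (S3) can be taken to be $0$. ∎

In the rest of this section, $\mathcal C$ is any stable class. By definition, $N$ is non–decreasing in each variable. Applying (S3), respectively (S2), to a shortest code, we get
$$N(x+1,y)\ge N(x,y)+1,\qquad N(x,y+1)\ge N(x,y)+1\qquad(x,y\ge1). \tag{1.1}$$
This is the only use that we make of (S2) and (S3).

**1.2. Lemma.** *For $P\in\Omega$, $\lambda>0$ and $a,b\ge0$, we have*
$$\ell(\lambda P)=\lambda\,\ell(P),\qquad \ell\bigl(P+(a,b)\bigr)\ge\ell(P)+a+b. \tag{1.2}$$
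*Either $\ell\equiv\infty$, or $\ell$ is finite, continuous, and strictly increasing in each variable.*

**Proof.** Homogeneity follows by rescaling $t$. For large $t$, (1.1) gives
$$N\bigl(tP+(ta,tb)\bigr)\ge N(tP)+\lfloor ta\rfloor+\lfloor tb\rfloor .$$
Dividing by $t$ and taking lower limits, we get the inequality in (1.2).

For $P,Q\in\Omega$, let $\lambda\le\mu$ be the two ratios of a coordinate of $Q$ to the corresponding coordinate of $P$. Then $\lambda P\le Q\le\mu P$, so that
$$\lambda\,\ell(P)\le\ell(Q)\le\mu\,\ell(P).$$
Thus if $\ell$ is finite at one point, it is finite everywhere. It is then continuous, because $\lambda,\mu\to1$ as $Q\to P$, and strictly increasing by (1.2). ∎

**1.3. Proposition.** *Let $P=(R,\delta)\in\Omega$.*

*(i) If $P_{C_i}\to P$ for codes $C_i\in\mathcal C$ of lengths $n_i\to\infty$, then $\ell(P)\le1$.*

*(ii) If $\ell(P)<1$ and $m$ is a positive integer, then for infinitely many multiples $n$ of $m$ the class $\mathcal C$ contains an $[n,k,d]_q$–code with*
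$$nR\le k<nR+1,\qquad n\delta\le d<n\delta+1. \tag{1.3}$$

**Proof.** (i) Fix $0<\lambda<1$. For large $i$, the code $C_i$ shows that $N(\lambda n_iP)\le n_i$. Hence $\ell(P)\le1/\lambda$, and we let $\lambda\to1$.

(ii) There are arbitrarily large $t$ with $N(tP)\le t-m$. Round such a $t$ down to a multiple $n$ of $m$; we may assume that $nR\ge1$ and $n\delta\ge1$. Then
$$N(nP)\le N(tP)\le n .$$
Take a shortest code in $\mathcal C$ with $k\ge nR$ and $d\ge n\delta$. It satisfies (1.3), since $k\ge nR+1$ or $d\ge n\delta+1$ would contradict (1.1). Now raise its length to $n$ by (S1). ∎

**1.3.1. Corollary.** *Formula (0.3) holds for every stable class.*

**Proof.** There are only finitely many codes of each length, so (i) gives $\ell\le1$ on $U\cap\Omega$. By (ii), code points are dense in the open set $\{\ell<1\}$, which therefore lies in $U$. If $\ell(P)=1$, then $\lambda P$ belongs to this open set for all $0<\lambda<1$. Since $U$ is closed, $P\in U$. ∎

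## 2. Asymptotic bound: existence theorem and multiplicities

**2.1. The two ends.** The next two lemmas are the classical arguments of Plotkin [Plo] and of Gilbert and Varshamov ([Gil], [Var]), in the form that we need.

**2.1.1. Lemma.** *For every stable class, $\ell(R,\delta)\ge R+\delta/\theta$ on $\Omega$.*

**Proof.** Consider an $[n,k,d]_q$–code with $M=q^k$ words. If $M_a$ of them have the letter $a$ at a given place, then $M^2-\sum_aM_a^2\le\theta M^2$ ordered pairs of words differ at this place. Summing over all places gives $M(M-1)d\le n\theta M^2$, that is,
$$n\ge(1-q^{-k})\,d/\theta .$$
Hence $\ell(\varepsilon,\delta)\ge\delta/\theta$ for every $\varepsilon>0$. By (1.2), $\ell(R,\delta)\ge\delta/\theta+R-\varepsilon$ for $0<\varepsilon<R$. Let $\varepsilon\to0$. ∎

**2.1.2. Lemma.** *The class of all codes and the class of linear codes satisfy (E1) and (E2).*

**Proof.** The repetition codes, with parameters $[n,1,n]_q$, give (E1).

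For $0<\delta<1$ and any $n$, let $C\subset A^n$ be maximal under inclusion among codes (resp. linear codes) with $d(C)\ge\delta n$. Every word $v$ is at distance $<\delta n$ from $C$, since otherwise $C\cup\{v\}$ (resp. $C+\mathbf F_qv$) would contradict maximality. Therefore
$$q^n\,\delta^{\delta n}\le\sum_{c\in C}\ \sum_{v\in A^n}\delta^{\,d(c,v)}=\#C\cdot\bigl(1+(q-1)\delta\bigr)^n .$$
This means that $R(C)\ge1+\delta\log_q\delta-\log_q(1+(q-1)\delta)$. The right hand side does not depend on $n$ and tends to $1$ as $\delta\to0$, which proves (E2). ∎

**2.2. Theorem.** *Let $\mathcal C$ be the class of all codes, the class of linear codes, or any other stable class satisfying (E1) and (E2). Then:*

*(i) The function $\alpha$ is continuous and non–increasing on $[0,1]$, and strictly decreasing where it is positive. It equals $1$ at $\delta=0$ and vanishes on $[\theta,1]$.*

*(ii) $U=\{(R,\delta)\in[0,1]^2\mid R\le\alpha(\delta)\}$, and this set is the union of the lower cones of the points of $\Gamma$.*

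*(iii) For each $0<R<1$, the equation $\alpha(\delta)=R$ has exactly one solution.*

**Proof.** By Lemmas 1.1 and 2.1.2, the first two classes are special cases of the third.

(a) *The axes.* By (E1), there are codes of lengths $n_i\to\infty$ whose points tend to $(0,1)$. Given $0<\delta\le1$, raise their lengths to $\lceil n_i/\delta\rceil$ by (S1). The new code points tend to $(0,\delta)$ and differ from it, so $(0,\delta)\in U$.

Let $0<R<1$. By (E2), $\ell(R,\delta)\le1$ for some $\delta>0$, and hence for all smaller ones. Thus $\ell$ is finite, and by (0.3) we have $(R,\delta)\in U$ for all small $\delta>0$.

Being closed, $U$ contains both sides $R=0$ and $\delta=0$ of the square. We also see that $\alpha$ is defined on all of $[0,1]$, and that $\alpha(\delta)\to1=\alpha(0)$ as $\delta\to0$.

(b) *The level curve.* The function $\ell$ is continuous and strictly increasing in $R$. So (0.3) shows that, for $R>0$ and $0<\delta\le1$,
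$$\operatorname{sign}\bigl(R-\alpha(\delta)\bigr)=\operatorname{sign}\bigl(\ell(R,\delta)-1\bigr). \tag{2.1}$$
Together with (a), this gives the formula for $U$.

By (2.1), for every $R>0$ the sets $\{\alpha>R\}$ and $\{\alpha<R\}$ are open in $(0,1]$. As $\alpha\ge0$, it follows that $\alpha$ is continuous there.

If $0<\delta<\delta'$ and $R=\alpha(\delta')>0$, then $\ell(R,\delta)<\ell(R,\delta')=1$, so that $\alpha(\delta)>\alpha(\delta')$. If $\delta\ge\theta$, then Lemma 2.1.1 gives $\ell(R,\delta)>1$ for all $R>0$, so that $\alpha(\delta)=0$. This proves (i), and (iii) follows by the intermediate value theorem.

(c) *Lower cones.* Let $P\in\Gamma$ and $Q$ be related by (0.1). If $Q$ lies on an axis, then $Q\in U$ by (a). Otherwise both points lie in $\Omega$, and (1.2) gives
$$1=\ell(P)\ge\lambda\,\ell(Q)+1-\lambda .$$
Hence $\ell(Q)\le1$, and again $Q\in U$.

Conversely, let $Q\in U$. By Lemma 2.1.1 and (2.1), the point $(\frac12,\frac12)$ lies strictly above $\Gamma$. So the segment joining it to $Q$ meets $\Gamma$ at a point $P=\lambda Q+(1-\lambda)(\frac12,\frac12)$ with $0<\lambda\le1$. Then $Q$ is in the lower cone of $P$. ∎

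**2.3. Remark.** Consider the class of codes with $k\le1$ or $d=1$. It has the numerical spoiling property, and it contains the codes $A^n$ and the repetition codes. Each of its code points has a coordinate $\le1/n$, so all its limit points lie on the axes. Thus $\alpha(0)=1$, whereas $\alpha(\delta)=0$ for $\delta>0$. Spoiling alone therefore cannot give continuity at $0$.

Such failures are confined to the axes. For an arbitrary stable class, put $\sup\emptyset=0$ in the definition of $\alpha$. Then $\alpha$ is continuous on $(0,1]$, decreases strictly there as long as it is positive, and vanishes on $[\theta,1]$. The set $U\cap\Omega$ consists of the points with $0<\delta\le 1$ and $0<R\le\alpha(\delta)$. Indeed, if $\ell$ is finite, this is step (b). If $\ell\equiv\infty$, then $U\cap\Omega$ is empty and the claims are trivial.

**2.4. Multiplicities.** The *multiplicity* of a code point is the number of codes in $\mathcal C$ having this point. Whether or not isomorphic codes are identified, it is finite exactly when the lengths of these codes are bounded. The following statement contains [ManMar1], Theorem 2.10. Its assertion about rational points is due to [Man2], Theorem 2.5.

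**2.5. Theorem.** *Let $\mathcal C$ be the class of all codes or of linear codes.*

*(i) A code point strictly above $\Gamma$ is isolated in $V$ and has finite multiplicity.*

*(ii) Let $P\in\Omega$ lie strictly below $\Gamma$. If $P$ is a code point, or has rational coordinates, then it is a code point of infinite multiplicity.*

**Proof.** (i) Such a point is not in $U$, so it is isolated. By (2.1), $\ell>1$ at this point. By Proposition 1.3(i), the codes representing it have bounded length.

(ii) Write $P=(R,\delta)$. By (2.1), $\ell(P)<1$. Apply Proposition 1.3(ii), taking for $m$ the length of a code representing $P$, or a common denominator of $R$ and $\delta$. We obtain codes satisfying (1.3) for infinitely many multiples $n$ of $m$. Since $n\delta$ is an integer, $d=n\delta$.

In the linear case, $k$ and $nR$ are integers as well, so $k=nR$. In the class of all codes, $q^{nR}$ is an integer $\ge2$, and we discard words until $q^{nR}$ remain, keeping one pair at distance $d$. In both cases the resulting code has length $n$ and code point $P$. ∎

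## 3. The asymptotic bound as a critical inverse temperature

**3.1. Partition functions.** Proposition 1.3 also yields the thermodynamic characterization of $\Gamma$ given in [ManMar1], 6.5–6.6. Call a sequence of $[n_r,k_r,d_r]_q$–codes in $\mathcal C$, with strictly increasing lengths, a *good family* for $(R,\delta)$ if $k_r/n_r\nearrow R$ and $d_r/n_r\nearrow\delta$. Giving each word of the $r$–th code the energy $n_r\log q$, we obtain the partition function
$$Z(\beta)=\sum_r q^{\,k_r-\beta n_r}.$$
The limit of a good family lies in $\Omega$. By Proposition 1.3(i) and (0.3), it lies in $U$. So only those $\delta>0$ with $\alpha(\delta)>0$ can occur.

**3.2. Proposition.** *Let $\mathcal C$ be as in Theorem 2.2, and fix $\delta>0$ with $\alpha(\delta)>0$. For every $R$ and every good family for $(R,\delta)$, the series $Z(\beta)$ converges when $\beta>\alpha(\delta)$. For one such family, it diverges for all $\beta<\alpha(\delta)$. Thus the closure of the common domain of convergence is the half–line $\beta\ge\alpha(\delta)$.*

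**Proof.** In a good family, $k_r/n_r\le R\le\alpha(\delta)$. Hence $Z(\beta)$ is bounded by the geometric series $\sum_n q^{(\alpha(\delta)-\beta)n}$, which converges for $\beta>\alpha(\delta)$.

Now put $P=(\alpha(\delta),\delta)$ and $\lambda_r=r/(r+1)$. Then $\ell(\lambda_rP)=\lambda_r<1$. By Proposition 1.3(ii), we can choose codes $C_r$ of strictly increasing lengths with
$$\lambda_rP\le P_{C_r}\le\lambda_{r+1}P .$$
They form a good family for $P$. For $\beta<\alpha(\delta)$, the terms of its series tend to infinity. ∎
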